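# From Sample Complexity to Mistake Bounds: A Tight Quadratic Law for Concept Classes Closed under Linear Contractions

Claude

*Autonomous unpublished manuscript*

## Abstract

A concept that has to cohere with other concepts is defined on only part of the input space, and this can make it easier to learn. We ask whether a gain in sample complexity must bring with it a gain in mistake bound and in robustness.

We answer this for every class of partial concepts on $\mathbb R^n$ that is closed under linear contractions of the input. This includes half-spaces that cohere under arbitrary Boolean constraints. Fix $\rho>1$, and suppose that the class has VC-dimension $d<n$ on the ball of radius $\rho$. Then on the unit ball it can be learned with $O(d^2)$ mistakes. It can also be learned with pure differential privacy from $O(d^2)$ examples, at constant accuracy, confidence and privacy parameters. The constants depend on $\rho$, and both quadratic bounds are tight for every $\rho$.

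The same bounds hold when an adversary moves each example by a distance of at most $c_\rho/\sqrt d$. The results bound examples and mistakes, not running time.

## Introduction

A class of concepts can be easy to learn in several senses, and in general these are far apart. Thresholds on a line are pac learnable from a constant number of examples, yet they have no finite mistake bound (Littlestone 1988). A small mistake bound, in turn, does not limit the number of examples needed under pure differential privacy (Feldman & Xiao 2015). It would seem that the ease of a learning problem has to be explained separately in each model.

Roth and Zelenko (2000) proposed one explanation. In their model the target is one of several concepts evaluated on the same input, and only inputs on which the outputs satisfy a Boolean constraint ever occur. They argued that this should reduce both sample complexity and mistake bounds, and should make concepts robust to attribute noise. Their main analysis concerns two half-spaces that agree, where the benefit is an enlarged linear margin. They left more general constraints for future work.

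A general constraint need not create a linear margin. The target might, for instance, have no margin of its own and be forced to equal the parity of two half-spaces that do. We therefore ask a question that does not refer to any mechanism. Suppose that coherency, for whatever reason, makes a concept learnable from few random examples. Must the concept also be learnable with few mistakes, and must it be robust?

The answer is yes, and the proof uses only one property of coherent half-spaces: the class is *closed*, meaning that it is preserved when the input is passed through a linear map of norm at most one. Let a closed class on $\mathbb R^n$ have VC-dimension at most $d<n$ on the ball of radius $\rho>1$, and let the examples lie in the unit ball. With constants that depend only on $\rho$, we prove the following.

- The class has mistake bound $O(d^2)$ and pure private sample complexity $O(d^2)$ (Theorem 1).
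- Both bounds are tight. Every total class of VC-dimension $m$ on $2^{\kappa m}$ points, for a small constant $\kappa$, embeds in a closed class of VC-dimension $O(m)$ (Theorem 2 and Corollary 2).
- The bounds survive adversarial perturbations of length $c_\rho/\sqrt d$ (Theorem 3). On the Boolean cube, unknown product attribute noise of rate $p<1/2$ is tolerated, down to error about $d/n$, provided that $\rho\ge 9/(1-2p)$ (Theorem 4).

Neither $d<n$ nor $\rho>1$ can be dropped from the first statement.

## Closed Classes

Write $B_r$ for the closed Euclidean ball of radius $r$ in $\mathbb R^n$. We use $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. A *contraction* is a linear map $W$ with $\|W\|\le1$. We write $A\preceq B$ if $B-A$ is positive semidefinite.

A *concept* is a function $h:\mathbb R^n\to\{-1,1,\star\}$, where $\star$ marks the inputs that do not occur. A sample $(x_t,y_t)_{t\le T}$ with labels $y_t=\pm1$ is *realizable* in a class $\mathcal H$ if some $h\in\mathcal H$ has $h(x_t)=y_t$ for all $t$. A Borel distribution $\mu$ on $B_1\times\{\pm1\}$ is realizable if $y=h(x)$ almost surely for some $h\in\mathcal H$. Hypotheses may be arbitrary total functions.

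Let $VC_r(\mathcal H)$ be the largest size of a subset of $B_r$ on which every labeling is realizable. Let $M(\mathcal H)$ be the optimal mistake bound on realizable sequences in $B_1$. It equals the largest depth of a *shattered tree*: a complete binary tree with points of $B_1$ at its internal nodes and labels $\pm1$ on the two edges leaving each, all of whose root-to-leaf paths are realizable (Littlestone 1988; Alon et al. 2021). In particular $M(\mathcal H)\ge VC_1(\mathcal H)$.

A learner is *$\alpha$-private* if changing one training example changes the probability of any set of outputs by a factor of at most $e^\alpha$ (Dwork et al. 2006).

**Definition 1 (Closed Class)** *A class $\mathcal H$ is closed if $h\circ W\in\mathcal H$ for every $h\in\mathcal H$ and every contraction $W$ of $\mathbb R^n$.*

**Example 1 (Coherent half-spaces)** Fix a positive semidefinite $k\times k$ matrix $\Gamma$, thresholds $b_i$, margins $\gamma_i\ge0$, and a family $\mathcal G$ of Boolean constraints on $k$ bits. A concept is specified by a constraint $g\in\mathcal G$ and vectors $w_1,\dots,w_k$ with $(w_i\cdot w_j)_{i,j}\preceq\Gamma$. Let $f_i(x)=1$ if $w_i\cdot x\ge b_i$, and $f_i(x)=-1$ otherwise. The concept equals $f_1(x)$ when
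$$g(f_1(x),\dots,f_k(x))=1\quad\text{and}\quad |w_i\cdot x-b_i|\ge\gamma_i\ \text{ for all } i,$$
and it equals $\star$ elsewhere.

Composing with $W$ replaces $w_i$ by $W^\top w_i$, which can only decrease the Gram matrix. The class is therefore closed. The case of two half-spaces through the origin with the equality constraint contains the setting of the Perceptron theorem of Roth and Zelenko. When all $b_i=0$, enlarging the ball by a factor $\rho$ amounts to dividing the margins by $\rho$.

**Example 2** Take a family of neural networks $F$ whose first layer is fully connected and is restricted only by bounds on its spectral norm, Frobenius norm or row norms. Output the sign of $F(x)$ when $|F(x)|\ge\gamma$, and $\star$ otherwise. This class is closed, whatever the remaining layers are.

Closure enters the proofs only through the following parameter, which is defined for every class. We identify the points of a sample with the columns of a matrix $X$.

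**Definition 2 (Gram Dimension)** *A positive semidefinite $T\times T$ matrix $K$ admits $y\in\{\pm1\}^T$ if some realizable sample $X$ in $B_1$ has labels $y$ and satisfies $X^\top X\preceq K$. Let $Y(K)$ be the set of labelings that $K$ admits. Then $D_\rho(\mathcal H)$ is the largest $T$ for which some $K$ with diagonal entries at most $\rho^2$ admits all $2^T$ labelings.*

**Lemma 1**

*(a) If the diagonal of $K$ is at most $\rho^2$, then $Y(K)$ has VC-dimension at most $D_\rho(\mathcal H)$.*

*(b) If $\mathcal H$ is closed and $VC_\rho(\mathcal H)\le d<n$, then $D_\rho(\mathcal H)\le d$.*

**Proof:** If $K$ admits $y$, each principal submatrix of $K$ admits the corresponding part of $y$. This gives (a).

If (b) fails, some $K$ of order $d+1\le n$ with diagonal at most $\rho^2$ admits every labeling. Write $K=Z^\top Z$, where the columns of $Z$ lie in $B_\rho\subset\mathbb R^n$. Given $y$, take a sample $X$ with $X^\top X\preceq K$ that some $h\in\mathcal H$ labels by $y$. Since $|Xa|\le|Za|$ for all $a$, the map $Za\mapsto Xa$ is well defined and extends to a contraction $W$. Then $h\circ W$ labels the columns of $Z$ by $y$. These $d+1$ points are shattered, a contradiction. $\Box$

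Concepts with undefined values were studied in general by Long (2001) and by Alon et al. (2021). The work closest to ours in method is that of Arriaga and Vempala (1999), who learn robust concepts after a random projection. Nguyen, Ullman and Zakynthinou (2020) and Bassily, Mohri and Suresh (2022) combine projection with a finite cover to learn large margin half-spaces and certain networks privately. Magen and Shamir (2023) bound the sample complexity of Lipschitz functions of norm-bounded linear maps. Ashlagi et al. (2026) study margins in more general spaces.

These results start from a margin or norm condition on a particular class. Here the only quantitative assumption is the VC-dimension itself. The passage from a small random family of hypotheses to private learning is due to Beimel, Nissim and Stemmer (2013), and the passage to mistake bounds is due to Feldman and Xiao (2015). We include both arguments because our concepts are partial.

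## Learning Closed Classes

**Theorem 1** *For every $\rho>1$ there is a constant $C_\rho$ with the following property. Let $d\ge1$ be an integer and suppose that $D_\rho(\mathcal H)\le d$. This holds in particular if $\mathcal H$ is closed and $VC_\rho(\mathcal H)\le d<n$. Then:*

*(a) $M(\mathcal H)\le C_\rho d^2$.*

*(b) For $0<\alpha\le1$ and $0<\epsilon,\delta\le\frac12$ there is an $\alpha$-private learner that uses at most*
$$\frac{C_\rho\, d^2}{\epsilon\alpha}\,\log\frac1{\epsilon\delta}$$
*examples and, for every realizable distribution on $B_1$, has error at most $\epsilon$ with probability at least $1-\delta$.*

By Lemma 1(a), a learner does not need the examples themselves. Any matrix that dominates their Gram matrix and has a small diagonal will do. We show that such a matrix can be computed from $O(d)$ bits per example. Since $O(d)$ examples suffice, a hypothesis is then described by $O(d^2)$ bits.

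We use four standard facts.

**(F1)** If $Y\subseteq\{\pm1\}^T$ has VC-dimension at most $d$, there are functions $P_j:\{\pm1\}^{T-1}\to\{\pm1\}$ such that each $y\in Y$ has $P_j(y_{-j})\ne y_j$ for at most $d$ indices $j$. Here $y_{-j}$ is $y$ without its $j$th entry (Haussler, Littlestone, & Warmuth 1994).

**(F2)** Let $k\le m$. The singular values of an $m\times k$ standard Gaussian matrix all lie within $\sqrt k+u$ of $\sqrt m$, except with probability $2e^{-u^2/2}$ (Davidson & Szarek 2001).

**(F3)** The unit ball and the unit sphere of a $k$-dimensional normed space contain $\beta$-nets of size at most $(1+2/\beta)^k$. The maximum of a linear functional on either set is at most twice its maximum on a $\frac12$-net. Also, $\|E\|\le2\max u^\top Ev$, where $u$ and $v$ range over $\frac14$-nets of the Euclidean spheres (see Vershynin 2018).

**(F4)** A sum of independent centered variables, confined to intervals of lengths $l_i$, is at least $s>0$ with probability at most $\exp(-2s^2/\sum l_i^2)$ (Hoeffding 1963).

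We also use the following consequence of the Cauchy–Schwarz inequality, valid for any $\eta>0$:
$$|Xa|\le|Za|+\eta|a|\ \text{ for all }a\quad\Longrightarrow\quad X^\top X\preceq(1+\eta)(Z^\top Z+\eta I).\tag{1}$$

**Lemma 2** *Let $E$ be an $m\times T$ matrix, $T\le m$, with independent centered entries, each confined to an interval of length $\Delta$. Then $\|E\|\le4\Delta\sqrt m$, except with probability $e^{-3m}$.*

**Proof:** For fixed unit vectors $u,v$, (F4) gives $\Pr[u^\top Ev\ge2\Delta\sqrt m]\le e^{-8m}$. Take a union bound over the at most $9^{2m}$ pairs of net points in (F3). $\Box$

We now define the sketch of an example. Fix $\eta\in(0,\frac12]$, depending only on $\rho$, such that
$$\frac{(1+\eta)\big((1+2\eta)^2+\eta\big)}{(1-\eta)^2}\le\rho^2 .$$
Put $T=40d$, $m=\lceil6T/\eta^2\rceil$ and $\Delta=\eta/(4\sqrt m)$. Let $\mathcal N$ be the set of points of the lattice $\Delta\mathbb Z^m$ of norm at most $1+2\eta$. After division by $\Delta$, these are integer vectors of $\ell_1$-norm at most $8m/\eta$. Hence
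$$|\mathcal N|\le2^m\binom{m+\lfloor 8m/\eta\rfloor}{m}\le(50/\eta)^m.\tag{2}$$

Let $G$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries. The *sketch* of $x$ is obtained by rounding each coordinate of $Gx$ to one of the two adjacent multiples of $\Delta$, independently and without bias. If the result is not in $\mathcal N$, it is replaced by $0$. All examples share $G$, but each is rounded with fresh randomness. Subspace embeddings (Sarlós 2006) and random rounding after projection (Alon & Klartag 2017) are familiar tools. What we need from them is a one-sided bound on Gram matrices.

For a matrix $Z$ with $T$ columns in $\mathcal N$, define
$$K(Z)=\frac{1+\eta}{(1-\eta)^2}\,(Z^\top Z+\eta I).$$
Its diagonal is at most $\rho^2$.

**Lemma 3** *Let $X$ consist of any $T$ points of $B_1$, and let $Z$ consist of their sketches. Then $X^\top X\preceq K(Z)$, except with probability $3e^{-T}$.*

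**Proof:** Apply (F2) with $u=\sqrt{2T}$ to the restriction of $G$ to the span of the points. Since $(1+\sqrt2)^2<6$, the map $G$ changes all lengths in that span by a factor in $[1-\eta,1+\eta]$, except with probability $2e^{-T}$. Given $G$, Lemma 2 shows that the matrix $E$ of rounding errors has $\|E\|\le\eta$, except with probability $e^{-3m}\le e^{-T}$.

When both events hold, every column of $GX+E$ has norm at most $1+2\eta$, so $Z=GX+E$. Thus $(1-\eta)|Xa|\le|GXa|\le|Za|+\eta|a|$ for all $a$. Now apply (1) to $(1-\eta)X$. $\Box$

**Lemma 4** *Suppose that $D_\rho(\mathcal H)\le d$. To each $G$ one can assign a family $\mathcal F_G$ of at most $e^{b}$ hypotheses, where $b=O(d^2\eta^{-2}\log(1/\eta))$, so that every realizable distribution $\mu$ satisfies*
$$\mathbb E_G\min_{h\in\mathcal F_G}\mathrm{err}_\mu(h)\le\tfrac1{10}.$$

**Proof:** For every $Z\in\mathcal N^T$, fix predictors $P^Z_j$ for the set $Y(K(Z))$, using Lemma 1(a) and (F1).

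A *record* $s$ consists of an index $j\le T$ and pairs $(z_t,y_t)\in\mathcal N\times\{\pm1\}$ for all $t\ne j$. A record defines a randomized prediction at $x$: let $z_j$ be a sketch of $x$, and predict $P_j^Z(y_{-j})$. Let $h_{G,s}(x)$ be the more likely value of this prediction, with ties resolved to $1$. Let $\mathcal F_G$ consist of all the $h_{G,s}$. There are at most $T(2|\mathcal N|)^T$ records, so (2) gives the bound on $b$.

Now draw $G$, draw $T$ independent examples from $\mu$, sketch them, and choose $j$ uniformly. By Lemma 3, the label vector lies in $Y(K(Z))$ except with probability $3e^{-T}$. Therefore
$$\Pr\big[P_j^Z(y_{-j})\ne y_j\big]\le d/T+3e^{-T}\le\tfrac1{20}.$$

Let $s$ be the record formed by $j$ and the other $T-1$ labeled sketches. Given $G$ and $s$, the example $(x_j,y_j)$ has law $\mu$ and its rounding is fresh. Whenever $h_{G,s}$ errs on an example, the randomized prediction errs on it with probability at least $\frac12$. Hence $\mathbb E\,\mathrm{err}_\mu(h_{G,s})\le\frac1{10}$. $\Box$

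**Proof of Theorem 1:** (a) Take a shattered tree of depth $L\ge1$. For a path $y\in\{\pm1\}^L$, let $\mu_y$ be uniform on its $L$ labeled examples. Each $\mu_y$ is realizable.

Choose $y$ uniformly. The $t$th point on the path depends only on $y_1,\dots,y_{t-1}$, so the number of errors of any fixed hypothesis is binomial with parameters $L$ and $\frac12$. The standard bound on a maximum of $e^b$ subgaussian variables gives, for every $G$,
$$\mathbb E_y\min_{h\in\mathcal F_G}\mathrm{err}_{\mu_y}(h)\ge\frac12-\sqrt{\frac b{2L}}.$$
Averaging over $G$ and applying Lemma 4, we obtain $L\le4b$.

(b) Let $r=O(\log\frac1{\epsilon\delta})$ be an odd integer with $0.78^r\le\epsilon\delta/16$. The learner draws independent matrices $G_1,\dots,G_r$ without looking at the data. Let $\mathcal M$ be the set of majority votes of $h_1,\dots,h_r$ with $h_i\in\mathcal F_{G_i}$. Then $\ln|\mathcal M|\le rb$.

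We first show that $\mathcal M$ is likely to contain a good hypothesis. For the analysis, choose $h_1,\dots,h_r$ in turn. Let $\omega_i(x,y)=2^{q}$, where $q$ is the number of $h_1,\dots,h_i$ that err on $(x,y)$. Let $h_i\in\mathcal F_{G_i}$ minimize the error under the distribution $\mu_i$ proportional to $\omega_{i-1}\mu$. This distribution is realizable and independent of $G_i$, and
$$\mathbb E_\mu\omega_i=\big(1+\mathrm{err}_{\mu_i}(h_i)\big)\,\mathbb E_\mu\omega_{i-1}.$$
By Lemma 4, the expected value of $\mathbb E_\mu\omega_r$ is at most $1.1^r$. The majority errs only where $\omega_r\ge2^{r/2}$, so its expected error is at most $(1.1/\sqrt2)^r\le0.78^r$. By Markov's inequality, $\mathcal M$ contains a hypothesis of error at most $\epsilon/8$, except with probability $\delta/2$.

Given $\ell$ examples, the learner outputs $h\in\mathcal M$ with probability proportional to $e^{-\alpha N_h/2}$, where $N_h$ is its number of training errors. This is $\alpha$-private (McSherry & Talwar 2007). By the Chernoff bounds, except with probability $e^{-\epsilon\ell/24}+|\mathcal M|e^{-\epsilon\ell/8}$, the good hypothesis has $N_h\le\epsilon\ell/4$ and every hypothesis of error above $\epsilon$ has $N_h\ge\epsilon\ell/2$. In that case a hypothesis of error above $\epsilon$ is output with probability at most $|\mathcal M|e^{-\alpha\epsilon\ell/8}$. These three terms sum to at most $\delta/2$ for $\ell=O\big((rb+\log\frac1\delta)/(\epsilon\alpha)\big)$. $\Box$

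The symmetry can be placed on the learner instead of the class. Call a learner *basis-free* if the distribution of its prediction depends only on the training labels and on the inner products among the training and test points. The Perceptron, Euclidean nearest neighbor rules, and support vector machines with polynomial or Gaussian kernels are basis-free.

Say that a learner *learns $h$ from $\ell$ examples despite irrelevant attributes* if its expected error is below $\frac14$ under every distribution of the following form. The examples are vectors $(x,\xi)$ of norm at most $\rho$, with $x\in B_1$, $h(x)\neq\star$ and $\xi$ of any finite dimension, and they are labeled by $h(x)$.

**Corollary 1** *Fix $\rho>1$ and a basis-free learner. Let $\mathcal H$ contain all the concepts that it learns from $\ell$ examples despite irrelevant attributes. Then Theorem 1 holds for $\mathcal H$ with $d=2\ell$. In particular, one online learner makes $O(\ell^2)$ mistakes on each of these concepts.*

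**Proof:** We use the symmetry argument of Ng (2004) and of Warmuth and Vishwanathan (2005). Suppose that a matrix $K$ of order $2\ell$ with diagonal at most $\rho^2$ admits every $y$. For each $y$ take a witnessing sample $X$, write $K-X^\top X=\Xi^\top\Xi$, and append the columns of $\Xi$ as irrelevant attributes. The padded points have Gram matrix $K$ for every $y$.

Draw the training and test indices uniformly. The learner's prediction then depends on $y$ only through the training labels, and the test index is new with probability at least $\frac12$. Averaged over $y$, the error is at least $\frac14$, a contradiction. So $D_\rho(\mathcal H)<2\ell$. $\Box$

**Example 3 (Both hypotheses are needed)** Half-spaces through the origin form a closed class with $VC_\rho=n$. For $n\ge2$ they have no finite mistake bound. So the condition $d<n$ is sharp.

To see that $\rho=1$ does not suffice, take unit vectors $p_1,p_2,\dots$ in a plane, with all pairwise distances distinct. For an integer $i_0$ and a contraction $W$, label $x$ by the sign of $i-i_0-\frac12$ if $Wx=p_i$, and by $\star$ if $Wx$ is none of the $p_i$. This class is closed. It contains thresholds, so its mistake bound is infinite.

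If $x\in B_1$ and $Wx=p_i$, then $x\cdot W^\top p_i=1$, which forces $x=W^\top p_i$. Hence $W$ preserves inner products among the labeled points of $B_1$. The distances among three distinct labeled points therefore determine their images, and thresholds cannot shatter those. Thus $VC_1\le2$.

## The Square Is Necessary

The sketch replaces $\mathbb R^n$ by a domain of $2^{O(d)}$ points. We now show that, on a domain of exponential size, closure imposes no further restriction.

**Theorem 2** *For every $\rho\ge1$ there are $\kappa>0$ and $C\ge1$ such that, for all large $m$, there exist $N=\lceil2^{\kappa m}\rceil$ distinct vectors $c_1,\dots,c_N\in\{\pm1/\sqrt m\}^m$ with the following property.*

*Let $\Phi\subseteq\{\pm1\}^N$ have VC-dimension at most $m$, and let $n\ge m$. For $\phi\in\Phi$ and a contraction $W:\mathbb R^n\to\mathbb R^m$, put $h_{\phi,W}(x)=\phi(j)$ if $Wx=c_j$, and $h_{\phi,W}(x)=\star$ if $Wx$ is none of the $c_j$. Then the closed class $\mathcal H_\Phi$ of all these concepts has $VC_\rho(\mathcal H_\Phi)\le Cm$.*

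Taking $W$ to be a coordinate projection shows that $\mathcal H_\Phi$ contains a copy of $\Phi$ in $B_1$. The difficulty is that $W$ has at least $m^2$ parameters, and we must show that they contribute only $O(m)$ to the VC-dimension. We use a random code, which is rigid in two ways. For $J\subseteq[N]$, let $\Pi_J$ be the orthogonal projection onto the span of $\{c_j:j\in J\}$.

**Lemma 5** *For every $\theta\in(0,1)$ there is $\kappa>0$ such that, for all large $m$, some $N=\lceil2^{\kappa m}\rceil$ vectors $c_j\in\{\pm1/\sqrt m\}^m$ have both of the following properties.*

*(i) If $|J|\le m/100$, then at most $|J|/16$ indices $j\notin J$ have $|\Pi_Jc_j|^2\ge\frac12$.*

*(ii) For every contraction $V$ of $\mathbb R^m$ there is a set $J$ of at most $64m/\theta^2$ indices such that $c_i\cdot Vc_j<\theta$ for all distinct $i,j\notin J$.*

**Proof:** Choose the vectors independently and uniformly.

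(i) Fix a subspace of dimension at most $m/100$. If the projection of $c_j$ onto it has length at least $1/\sqrt2$, then $u\cdot c_j\ge1/\sqrt8$ for some $u$ in a $\frac12$-net of its unit sphere. By (F3) and (F4), this has probability at most $5^{m/100}e^{-m/16}\le e^{-m/25}$.

A violation of (i) with $|J|=r\ge1$ involves $r'=\lfloor r/16\rfloor+1$ further indices, whose vectors are independent of those in $J$. Since $r+r'\le17r'$, such a violation exists with probability at most $(N^{17}e^{-m/25})^{r'}$. For small $\kappa$, the sum over $r\le m/100$ tends to $0$.

(ii) Put $k=\lceil32m/\theta^2\rceil$. Fix a contraction $V$ and $2k$ distinct indices $i_1,j_1,\dots,i_k,j_k$. Given the vectors $c_{j_l}$, the sum $\sum_lc_{i_l}\cdot Vc_{j_l}$ is a combination of independent signs whose squared coefficients total at most $k/m$. By (F4), it reaches $\theta k/2$ with probability at most $e^{-\theta^2km/8}$.

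Take a union bound over the at most $N^{2k}$ choices of indices and a $\frac12$-net of at most $5^{m^2}$ contractions. If $\ln N\le\theta^2m/32$, the total is at most
$$5^{m^2}e^{-\theta^2km/16}\le(5/e^2)^{m^2},$$
which tends to $0$. Outside this event, (F3) shows that every such sum is below $\theta k$ for every contraction $V$.

Given $V$, choose a maximal collection of disjoint pairs $(i,j)$ with $i\ne j$ and $c_i\cdot Vc_j\ge\theta$. It has fewer than $k$ pairs. Let $J$ be the set of their indices. $\Box$

Property (i) with $|J|=1$ gives $|c_i\cdot c_j|<1/\sqrt2$ for $i\ne j$. In particular, the vectors are distinct.

We need one more standard bound. Let $y$ be uniform in $\{\pm1\}^T$, let $\sigma$ be $\lambda$-Lipschitz, and let $v_1,\dots,v_T$ be vectors of norm at most $R$ in a Euclidean space. The contraction principle for Rademacher sums (see Shalev-Shwartz & Ben-David 2014, Lemmas 26.9 and 26.10) gives
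$$\mathbb E_y\sup_{|w|\le a}\sum_ty_t\,\sigma(w\cdot v_t)\le\lambda aR\sqrt T.\tag{3}$$

**Proof of Theorem 2:** Use Lemma 5 with $\theta=1/(2\rho^2)$. Suppose that $x_1,\dots,x_T\in B_\rho$ are shattered, where $T\ge m$. For every $y\in\{\pm1\}^T$ fix $\phi_y\in\Phi$, a contraction $W_y$ and a map $\pi_y:[T]\to[N]$ such that
$$W_yx_t=c_{\pi_y(t)}\quad\text{and}\quad\phi_y(\pi_y(t))=y_t\qquad\text{for all }t.$$
From now on $y$ is uniformly random.

*Step 1: a small set of codewords receives few of the points.* Let
$$S(r)=\mathbb E_y\max_{|J|\le r}|\pi_y^{-1}(J)|.$$
We claim that $S(r)\le8\rho^2\sqrt{rT}$ for integers $0\le r\le m/100$.

Let $\sigma(u)=\min(1,\max(0,2u-1))$ and
$$Q_r(y)=\sup_{\|A\|_F\le\sqrt r}\sum_ty_t\,\sigma(x_t^\top Ax_t).$$
Applying (3) to $v_t=x_tx_t^\top$ gives $\mathbb E\,Q_r\le2\rho^2\sqrt{rT}$.

Fix $y$ and a set $J$ with $|J|\le r$, and let $J^+=\{j\in J:\phi_y(j)=1\}$. The matrix $A=W_y^\top\Pi_{J^+}W_y$ has $\|A\|_F\le\sqrt r$, and $x_t^\top Ax_t=|\Pi_{J^+}c_{\pi_y(t)}|^2$. So the term $y_t\sigma(x_t^\top Ax_t)$ equals $1$ when $\pi_y(t)\in J^+$. By (i), every other term vanishes unless $\pi_y(t)$ lies in a set $J'$ of at most $\lfloor r/16\rfloor$ indices. No term is below $-1$. Hence
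$$|\pi_y^{-1}(J^+)|\le Q_r(y)+|\pi_y^{-1}(J')|.$$
The same argument applies to $J\setminus J^+$, with $Q_r(-y)$ in place of $Q_r(y)$. Therefore
$$S(r)\le4\rho^2\sqrt{rT}+2S(\lfloor r/16\rfloor).$$
The claim follows by induction from $S(0)=0$.

A set of at most $64m/\theta^2$ indices splits into $O(\theta^{-2})$ sets of size at most $m/100$. So, with $C_1$ depending only on $\rho$,
$$S(\lfloor64m/\theta^2\rfloor)\le C_1\sqrt{mT}.\tag{4}$$

*Step 2: the maps $\pi_y$ often agree with one fixed map.* Put $u_t(y)=W_y^\top c_{\pi_y(t)}$. Then $u_t(y)\cdot x_t=1$ for every $y$, so $|\mathbb E\,u_t|\ge1/\rho$. For an independent copy $y'$ of $y$,
$$\mathbb E\,[u_t(y)\cdot u_t(y')]=|\mathbb E\,u_t|^2\ge2\theta.$$

On the other hand, $u_t(y)\cdot u_t(y')=c_{\pi_y(t)}\cdot Vc_{\pi_{y'}(t)}$, where $V=W_yW_{y'}^\top$ is a contraction. This quantity is always at most $1$. It is below $\theta$ unless $\pi_y(t)=\pi_{y'}(t)$ or one of these two indices lies in the set $J$ that (ii) assigns to $V$.

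Write $\mathrm{agr}(\pi,\pi')$ for the number of $t$ with $\pi(t)=\pi'(t)$. Summing over $t$ and using (4),
$$2\theta T\le\theta T+2C_1\sqrt{mT}+\mathbb E\,\mathrm{agr}(\pi_y,\pi_{y'}).$$
Consequently some fixed map $\pi$ satisfies
$$\mathbb E_y\,\mathrm{agr}(\pi_y,\pi)\ge\theta T-2C_1\sqrt{mT}.\tag{5}$$

*Step 3: agreement with a fixed map is small.* Let $\tau(u)=\min(1,\max(0,4u-3))$. Since $1/\sqrt2<3/4$, the number $\tau(c_{\pi(t)}\cdot W_yx_t)$ is $1$ if $\pi_y(t)=\pi(t)$ and $0$ otherwise. In the first case $y_t=\phi_y(\pi(t))$.

Let $\mathcal S\subseteq\{\pm1\}^T$ be the set of vectors $\phi\circ\pi$ with $\phi\in\Phi$. Then $\mathrm{agr}(\pi_y,\pi)\le\max_{s\in\mathcal S}R_s(y)$, where
$$R_s(y)=\sup_{\|W\|_F\le\sqrt m}\sum_ty_ts_t\,\tau(c_{\pi(t)}\cdot Wx_t).$$
For fixed $s$ the signs $y_ts_t$ are uniform, so (3) with $v_t=c_{\pi(t)}x_t^\top$ gives $\mathbb E\,R_s\le4\rho\sqrt{mT}$.

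Changing one $y_t$ changes $R_s$ by at most $2$. By the bounded differences inequality (McDiarmid 1989), $R_s-\mathbb E\,R_s$ is subgaussian with variance parameter $T$. By Sauer's lemma, $|\mathcal S|\le(eT/m)^m$. Hence
$$\mathbb E_y\,\mathrm{agr}(\pi_y,\pi)\le4\rho\sqrt{mT}+\sqrt{2Tm\ln(eT/m)}.\tag{6}$$

Combining (5) and (6) and dividing by $\sqrt{mT}$ gives
$$\theta\sqrt{T/m}\le2C_1+4\rho+\sqrt{2\ln(eT/m)}.$$
This bounds $T/m$ by a constant that depends only on $\rho$. $\Box$

**Corollary 2** *For every $\rho>1$ there is $c>0$ such that, for all large $d$ and all $n>d$, some closed class $\mathcal H$ on $\mathbb R^n$ has $VC_\rho(\mathcal H)\le d$ and $M(\mathcal H)\ge cd^2$. Every $\alpha$-private learner for it that achieves error at most $\frac14$ with probability at least $\frac12$ needs at least $cd^2/\alpha$ examples.*

*If $n$ is large enough in terms of $d$, the class can be taken to be one of Example 1, with affine half-spaces, zero margins and a family of constraints.*

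**Proof:** Take $m=\lfloor d/C\rfloor$ in Theorem 2. Choose $m$ disjoint blocks in $[N]$, each of size $2^q$, where $q=\lfloor\log_2(N/m)\rfloor\ge\kappa m/2$. Let $\Phi$ consist of the functions that are a threshold on each block and equal $1$ outside the blocks. Its VC-dimension is $m$. Binary search in one block after another gives a shattered tree of depth $L=mq=\Omega(d^2)$.

Consider an $\alpha$-private learner that uses $\ell$ examples, and let $\nu$ be its output distribution on some fixed sample. Any two samples differ in at most $\ell$ examples. So for every path $y$ of the tree, $\nu$ gives probability at least $e^{-\alpha\ell}/2$ to the hypotheses of error at most $\frac14$ under $\mu_y$. By (F4), a fixed hypothesis has such an error for at most an $e^{-L/8}$ fraction of the paths. Hence $\ell\ge(L/8-\ln2)/\alpha$.

For the last claim, make the same construction with $2\rho$ in place of $\rho$. On $\mathbb R^{m+1}$, let $f_1$ be the half-space $z_0\ge0$. Let the other concepts be the $4m$ half-spaces $\pm z_i\ge\pm1/(2\sqrt m)$, for $1\le i\le m$. Their outputs determine, for each $j$, whether $(z_1,\dots,z_m)=c_j/2$. Let $\Gamma$ be the Gram matrix of all these normals. For each $\phi\in\Phi$, include the constraint which says that, for some $j$, we have $(z_1,\dots,z_m)=c_j/2$ and $f_1=\phi(j)$.

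Normals with Gram matrix at most $\Gamma$ are the images of these normals under a contraction. So if $(x_t,y_t)_t$ is realizable in the new class, then $(2x_t,y_t)_t$ is realizable in $\mathcal H_\Phi$. The new class therefore has $VC_\rho\le VC_{2\rho}(\mathcal H_\Phi)\le d$.

Finally, for $n\ge m+N$ it realizes every $\phi\in\Phi$ on the points $(c_j,e_j)/2$, where $e_j$ is the $j$th unit vector of $\mathbb R^N$. Take $z_1,\dots,z_m$ to be the first $m$ coordinates, and take $z_0$ to be the inner product with $(0,\phi)/\sqrt N$. $\Box$

## Robustness

Roth and Zelenko argued for robustness from the geometry of two agreeing half-spaces. For closed classes it follows from low sample complexity alone. We treat adversarial perturbations first.

**Theorem 3** *For every $\rho>1$ there is $\eta>0$ with the following property. Let $D_\rho(\mathcal H)\le d$, where $d\ge1$, and put $r=\eta/\sqrt{d+1}$. Then any two points of $B_1$ to which a concept of $\mathcal H$ gives opposite labels are more than $2r$ apart. Moreover, Theorem 1 holds, with constant $C_{\sqrt\rho}$, when every example may be replaced by any point of $B_1$ within distance $r$ of it.*

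**Proof:** Choose $\eta$ with $(1+\eta)(\rho+\eta)\le\rho^2$. Call $\tilde X$ a *perturbation* of $X$ if corresponding columns are within distance $r$. For matrices with $d+1$ columns this implies $\|X-\tilde X\|\le\eta$.

We claim that no matrix $K$ of order $d+1$ with diagonal at most $\rho$ has the following property: for every labeling, some perturbation $\tilde X$ of a realizable sample in $B_1$ with those labels satisfies $\tilde X^\top\tilde X\preceq K$. Indeed, by (1), the matrix $(1+\eta)(K+\eta I)$ would then admit every labeling, and its diagonal is at most $\rho^2$.

Suppose that two oppositely labeled points were within $2r$ of each other. Then $d+1$ copies of their midpoint would be a perturbation of a realizable sample with any prescribed labels. This contradicts the claim.

Each $h\in\mathcal H$ therefore defines a concept $h^r$ that extends the labels of $h$ on $B_1$ to all points within distance $r$ of a labeled point. By the claim, the class of all $h^r$ has $D_{\sqrt\rho}\le d$. Apply Theorem 1 to this class. $\Box$

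The order $1/\sqrt d$ is optimal. Half-spaces through the origin with margin $\gamma$ have $VC_\rho\le\rho^2/\gamma^2$ (Novikoff 1963), and they have oppositely labeled points at distance $2\gamma$. On the cube $\{\pm1/\sqrt n\}^n$, Theorem 3 allows any $\lfloor\eta^2n/(4(d+1))\rfloor$ attributes of each example to be flipped.

Random noise may corrupt many more attributes. In the *product attribute noise* model, attribute $i$ of each example is flipped independently with a probability $p_i$ that the learner does not know (Goldman & Sloan 1995). Following Roth and Zelenko, we let the noise affect the test example as well.

**Theorem 4** *Let $p<\frac12$ and $\rho=9/(1-2p)$, and suppose that $D_\rho(\mathcal H)\le d$. For every $T\le n$ there is a learner with the following guarantee, for every realizable distribution on $\{\pm1/\sqrt n\}^n$ and all noise rates $p_i\le p$. Given $T-1$ noisy labeled examples, it predicts the true label of a new noisy example with error probability at most $d/T+e^{-3n}$.*

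**Proof:** Insert the test example among the training examples at a uniformly random position $j$. Let $X$ be the matrix of clean points and $\tilde X$ the matrix of noisy ones. Then $\tilde X=\Lambda X+E$, where $\Lambda$ is diagonal with entries $1-2p_i$.

Given $X$, the entries of $E$ are independent and centered, and each is confined to an interval of length $2/\sqrt n$. By Lemma 2, $\|E\|\le8$ except with probability $e^{-3n}$. In that case $(1-2p)|Xa|\le|\Lambda Xa|\le|\tilde Xa|+8|a|$ for all $a$, and (1) gives
$$X^\top X\preceq K:=\frac{9}{(1-2p)^2}\,(\tilde X^\top\tilde X+8I).$$

The learner can compute $K$, whose diagonal entries equal $\rho^2$. It applies the predictor of (F1) for $Y(K)$ at position $j$. The $T$ examples are independent and identically distributed, so $j$ is independent of the resulting sequence. The error probability is thus at most $d/T+e^{-3n}$. $\Box$

## Conclusions

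Roth and Zelenko expected coherency to yield small samples, few mistakes and robustness. For half-spaces under any Boolean constraint, and for every other class closed under linear contractions, the first benefit implies the other two. It suffices that the VC-dimension on a slightly larger ball be below the dimension of the space. Pure privacy follows as well. In the worst case, the mistake bound and the private sample complexity are both of the order of the square of that VC-dimension.

Three questions remain open. Our lower bound uses a family of constraints, and we have not determined whether a single known constraint can force the full square. We do not know the right exponent under approximate differential privacy. Finally, our learners are not computationally efficient, and it would be useful to know for which constraints the same bounds can be reached in polynomial time.

## References

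Alon, N.; Hanneke, S.; Holzman, R.; and Moran, S. 2021. A theory of PAC learnability of partial concept classes. In *Proc. FOCS*.

Alon, N., and Klartag, B. 2017. Optimal compression of approximate inner products and dimension reduction. In *Proc. FOCS*.

Arriaga, R. I., and Vempala, S. 1999. An algorithmic theory of learning: Robust concepts and random projection. In *Proc. FOCS*.

Ashlagi, Y.; Livni, R.; Moran, S.; and Waknine, T. 2026. Margin in abstract spaces. arXiv:2603.07221.

Bassily, R.; Mohri, M.; and Suresh, A. T. 2022. Differentially private learning with margin guarantees. In *Proc. NeurIPS*.

Beimel, A.; Nissim, K.; and Stemmer, U. 2013. Characterizing the sample complexity of private learners. In *Proc. ITCS*.

Davidson, K. R., and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1. North-Holland.

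Dwork, C.; McSherry, F.; Nissim, K.; and Smith, A. 2006. Calibrating noise to sensitivity in private data analysis. In *Proc. TCC*.

Feldman, V., and Xiao, D. 2015. Sample complexity bounds on differentially private learning via communication complexity. *SIAM Journal on Computing* 44(6).

Goldman, S. A., and Sloan, R. H. 1995. Can PAC learning algorithms tolerate random attribute noise? *Algorithmica* 14(1):70–84.

Haussler, D.; Littlestone, N.; and Warmuth, M. K. 1994. Predicting {0,1}-functions on randomly drawn points. *Information and Computation* 115(2):248–292.

Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association* 58(301):13–30.

Littlestone, N. 1988. Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2:285–318.

Long, P. M. 2001. On agnostic learning with {0,∗,1}-valued and real-valued hypotheses. In *Proc. COLT*.

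Magen, R., and Shamir, O. 2023. Initialization-dependent sample complexity of linear predictors and neural networks. arXiv:2305.16475.

McDiarmid, C. 1989. On the method of bounded differences. In *Surveys in Combinatorics*. Cambridge University Press.

McSherry, F., and Talwar, K. 2007. Mechanism design via differential privacy. In *Proc. FOCS*.

Ng, A. Y. 2004. Feature selection, L1 vs. L2 regularization, and rotational invariance. In *Proc. ICML*.

Nguyen, H. L.; Ullman, J.; and Zakynthinou, L. 2020. Efficient private algorithms for learning large-margin halfspaces. In *Proc. ALT*.

Novikoff, A. 1963. On convergence proofs for perceptrons. In *Proc. Symposium on the Mathematical Theory of Automata*, volume 12, 615–622.

Roth, D., and Zelenko, D. 2000. Toward a theory of learning coherent concepts. In *Proc. AAAI*.

Sarlós, T. 2006. Improved approximation algorithms for large matrices via random projections. In *Proc. FOCS*.

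Shalev-Shwartz, S., and Ben-David, S. 2014. *Understanding Machine Learning*. Cambridge University Press.

Vershynin, R. 2018. *High-Dimensional Probability*. Cambridge University Press.

Warmuth, M. K., and Vishwanathan, S. V. N. 2005. Leaving the span. In *Proc. COLT*.
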